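# The exact range of the boundary point theorem for metric discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butterworth, Simovici, Santos and Ohno-Machado extended Fayyad's boundary point theorem to the conditional β-entropy and its partition distance $d_\beta$, for $1<\beta\le2$. We determine all $\beta>0$ for which the theorem holds. If the number of cuts is unrestricted, every discretization that minimizes $d_\beta$ consists of boundary points, for all $\beta>0$. Under any fixed positive bound on the number of cuts, boundary points always suffice exactly when $\beta\le2$, for the conditional entropy and, with at least three classes, for the distance. With two classes the threshold for the distance is $2.13\ldots$, and it rises to $2.46\ldots$ if objects with equal attribute values have equal classes. Both constants are given by explicit equations.

*Keywords:* Supervised discretization; Generalized entropy; Partition metric; Boundary points; Segment borders

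## 1. Introduction

Many classifiers require the range of a numerical attribute to be divided into intervals. Supervised methods place the cuts by optimizing a criterion that compares the intervals with the classes of the objects [1]. Such criteria include Shannon's conditional entropy [2,3], an entropic distance between partitions [4,5], and their analogues [6,7] for the β-entropy of Havrda, Charvát and Daróczy [8,9]. The algorithms usually examine only the places where the class changes. We ask when this restriction is harmless.

We first fix the terminology. A *table* is a finite set $S$ of objects with a numerical attribute $B$ and a class attribute $A$. A table *with $k$ classes* is one in which $A$ takes at most $k$ values. The partition of $S$ into classes is $\kappa_A$. The *count vector* $\mathbf x=(x_1,\dots,x_k)$ of a set of objects lists its number of objects in each class, and $|\mathbf x|=\sum_jx_j$.

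Let $b_1<\dots<b_m$ be the values of $B$, and let $\mathbf c_i$ be the count vector of the objects with value $b_i$. The *cut* $i$, where $1\le i<m$, separates $b_i$ from $b_{i+1}$. A set $\mathsf T$ of cuts determines a partition $\pi_{\mathsf T}$ of $S$ into $|\mathsf T|+1$ blocks.

A value is *pure* if all its objects have the same class. The table is *consistent* if every value is pure, which is the case when $B$ has no ties. A *run* is a maximal sequence of consecutive pure values of one class. A cut between two values of a run is *interior*, and every other cut is a *boundary point*. The cut $i$ is a *segment border* if $\mathbf c_i$ and $\mathbf c_{i+1}$ are not proportional. Every segment border is a boundary point.

For partitions $\pi=\{P_i\}$ and $\sigma=\{Q_j\}$ of $S$ and for $\beta>0$, the conditional β-entropy and the associated distance are

$$\mathscr H_\beta(\pi|\sigma)=\frac{\sum_j|Q_j|^\beta-\sum_{i,j}|P_i\cap Q_j|^\beta}{(1-2^{1-\beta})|S|^\beta},\qquad d_\beta(\pi,\sigma)=\mathscr H_\beta(\pi|\sigma)+\mathscr H_\beta(\sigma|\pi).\tag{1}$$

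At $\beta=1$ we take the limits, which are the Shannon quantities. The metric properties of $d_\beta$ are studied in [4,6]. We do not use the triangle inequality, and we call $d_\beta$ a distance for all $\beta>0$. Our two criteria are $\mathscr H_\beta(\kappa_A|\pi_{\mathsf T})$ and $d_\beta(\kappa_A,\pi_{\mathsf T})$.

Adapting a term of Elomaa and Rousu [10], we call a criterion *well-behaved for budget $\ell$* on a family of tables if, for each table in the family, its minimum over the sets of at most $\ell$ cuts is attained by a set of boundary points.

**Example 1.1.** A table without ties can be written as the word formed by its classes in increasing order of $B$. Consider $\mathsf{baab}$ with $\beta=3$. The conditional entropy is $1$ with no cut, $3/8$ with either boundary point, and $1/4$ with the interior cut $\mathsf{ba}|\mathsf{ab}$. Thus $\mathscr H_3$ is not well-behaved for budget $1$.

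The boundary point theorem for Shannon's conditional entropy is due to Fayyad and Irani [2,3]. Elomaa and Rousu proved it for multiway splits under several criteria, including the gain ratio and the normalized Shannon distance [10]. They also showed that segment borders suffice for convex evaluation functions [11]. These results do not settle the criteria (1), in which a block is weighted by the power $\beta$ of its size. The closest earlier work is that of Butterworth, Simovici, Santos and Ohno-Machado [7, Theorems 2.1 and 2.2], which treats both criteria for $1<\beta\le2$. Their statements compare sets with equal numbers of cuts. We use an upper bound instead, since a table may have fewer than $\ell$ boundary points.

The proofs in [3,7] slide a cut through a run and use the concavity of the criterion. We borrow this idea, which also covers $0<\beta\le1$. Our main contribution concerns $\beta>2$, where concavity fails. We show that the theorem survives for the unrestricted minimum of $d_\beta$ at every $\beta$. With two classes it also survives under a budget, on an interval beyond $2$ that we determine exactly. In all remaining cases with a budget we give counterexamples.

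## 2. Sharp forms of Fayyad's result

Both criteria are sums over blocks. Put $\varphi(z)=(z^\beta-z)/(\beta-1)$, or $\varphi(z)=z\ln z$ if $\beta=1$, with $\varphi(0)=0$. Define

$$f_\lambda(\mathbf x)=\varphi(|\mathbf x|)-\lambda\sum_j\varphi(x_j).$$

The *cost* $C_\lambda(\mathsf T)$ is the sum of $f_\lambda$ over the count vectors of the blocks of $\pi_{\mathsf T}$. By (1), up to a positive factor and an additive constant independent of $\mathsf T$, the conditional entropy is $C_1$ and the distance is $C_2$.

The discretization method of [7] aims at the partition closest to $\kappa_A$, with no bound on the number of cuts. For this problem no restriction on $\beta$ is needed.

**Theorem 2.1.** *Let $\beta>0$, and let $\mathsf T$ be a set of cuts of any table. If $\mathsf T$ contains an interior cut, then there is a set $\mathsf T'$ of boundary points such that*

$$|\mathsf T'|\le2|\mathsf T|\quad\text{and}\quad d_\beta(\kappa_A,\pi_{\mathsf T'})<d_\beta(\kappa_A,\pi_{\mathsf T}).$$

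*In particular, every minimizer of the distance over all sets of cuts consists of boundary points.*

**Proof.** See Appendix A.1. □

Under a budget, the endpoint $2$ is sharp in two of the three possible situations.

**Theorem 2.2.** *Fix an integer $\ell\ge1$ and let $\beta>0$.*

*(a) For each $k\ge2$, $\mathscr H_\beta$ is well-behaved for budget $\ell$ on tables with $k$ classes if and only if $\beta\le2$.*

*(b) For each $k\ge3$, $d_\beta$ is well-behaved for budget $\ell$ on tables with $k$ classes if and only if $\beta\le2$.*

*Both statements remain true if only consistent tables are considered.*

**Proof.** See Appendix A.2. □

The third situation is the distance with two classes. For $\beta>2$ we write throughout

$$r=\beta-1,\qquad s=\beta-2,\qquad g(x,u)=(x+u)^\beta-2x^\beta-2u^\beta.$$

For $M>1$ put

$$y=\left(\frac{M^r-1}{2}\right)^{1/r},\qquad v=M-y,\tag{2}$$

and define

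$$\begin{aligned}
K(\beta,M)&=1+M^s-2y^s,\\
\Delta(\beta,M)&=g(y,v+1)-g(y,v)+1,\\
E(\beta,M)&=g(y,v)-1-2^{-r}g(y,v+1).
\end{aligned}$$

These functions describe adjacent blocks with rescaled count vectors $(0,1)$ and $(y,v)$. The function $K$ measures the curvature of the cost as the cut slides. The function $\Delta$ measures the loss from merging the blocks, and $E$ compares them with two equal halves of their union.

**Theorem 2.3.** *There is exactly one $\beta_1\in[17/8,5/2]$ for which $\Delta=K=0$ has a solution $M>1$, and exactly one $\beta_2\in[17/8,5/2]$ for which $\Delta=E=0$ has a solution $M>1$. They satisfy*

$$2.13<\beta_1<2.14,\qquad 2.46<\beta_2<2.47.$$

*Fix an integer $\ell\ge1$ and let $\beta>0$. Then $d_\beta$ is well-behaved for budget $\ell$*

*(a) on all tables with two classes if and only if $\beta\le\beta_1$;*

*(b) on consistent tables with two classes if and only if $\beta\le\beta_2$.*

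*For these tables and ranges, every minimizer among the sets of at most $\ell$ cuts consists of boundary points.*

**Proof.** See Appendix A.3. □

Finally, we find when the stronger reduction of Elomaa and Rousu [11] is available. For the distance, the answer depends on the number of classes.

**Theorem 2.4.** *Fix $k\ge2$ and $1\le\ell\le\infty$, and let $\beta>0$. The minimum of the distance over sets of at most $\ell$ cuts is attained by a set of segment borders in every table with $k$ classes if and only if $\beta\le1+\log_k2$. For the conditional entropy the corresponding condition is $\beta\le1$.*

**Proof.** See Appendix A.4. □

## 3. Discretization algorithm and numerical values

Since the cost is additive, it can be minimized by the standard dynamic program for multiway splits [10,12]. Theorem 2.1 shows that the following version, which examines only boundary points, finds a global minimizer of $d_\beta$ for every $\beta>0$.

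**Input:** A table sorted on $B$, and $\beta>0$.

**Output:** A set of cuts that minimizes $d_\beta(\kappa_A,\pi_{\mathsf T})$.

**Method:**

1. List the boundary points $t_1<\dots<t_h$, and put $t_0=0$ and $t_{h+1}=m$.
2. Compute the prefix sums $\mathbf s_j=\sum_{i\le t_j}\mathbf c_i$.
3. Put $\mathrm{opt}_0=0$ and $\mathrm{opt}_j=\min_{i<j}\{\mathrm{opt}_i+f_2(\mathbf s_j-\mathbf s_i)\}$ for $j=1,\dots,h+1$.
4. Recover the cuts from the minimizing indices.

Step 3 takes $O(k(h+1)^2)$ arithmetic operations and evaluations of $\varphi$. A budget $\ell$ is handled by one more index, at the price of a factor $\ell$. The result is then optimal for all tables precisely in the ranges of the middle column of Table 1. For any $\beta$, using budget $2\ell$ gives a distance no larger than that of the best $\ell$ arbitrary cuts.

**Table 1.** Values of $\beta>0$ for which the candidate cuts always suffice under a finite budget

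| Criterion and tables | Boundary points | Segment borders |
|---|---|---|
| $\mathscr H_\beta$, $k\ge2$ | $\beta\le2$ | $\beta\le1$ |
| $d_\beta$, $k\ge3$ | $\beta\le2$ | $\beta\le1+\log_k2$ |
| $d_\beta$, $k=2$ | $\beta\le\beta_1$ | $\beta\le2$ |
| $d_\beta$, $k=2$, consistent | $\beta\le\beta_2$ | $\beta\le\beta_2$ |

The two entries in the last row agree because the two kinds of cuts coincide in a consistent table.

Table 2 gives rounded values of the elementary functions of Section 2 at five points. The proof of Theorem 2.3 uses only their signs.

**Table 2.** Values used to locate the thresholds

| $\beta$ | $M$ | $y$ | $\Delta$ | $K$ | $E$ |
|---|---|---|---|---|---|
| 2.13 | 5.1 | 2.3702 | −0.109 | −0.0015 | |
| 2.14 | 5 | 2.3369 | 0.029 | 0.00035 | |
| 2.46 | 1.78 | 0.7526 | −0.003 | | 0.0006 |
| 2.47 | 1.78 | 0.7592 | 0.079 | | −0.0044 |
| 2.5 | 1.5 | 0.5595 | −0.65 | | |

## 4. Conclusions and open problems

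The search for the discretization closest to the class partition may be confined to boundary points for every $\beta>0$. Restrictions on $\beta$ arise only from a bound on the number of cuts. For the distance, the exact limit is then $2$, $\beta_1$ or $\beta_2$, according to the number of classes and the presence of impure values.

We do not know whether the factor $2$ in Theorem 2.1 can be lowered for a given $\beta$ above the threshold. It would also be useful to know how much can be lost there by using only boundary points, and how large a counterexample must be when $\beta$ is close to $\beta_1$ or $\beta_2$.

## Appendix A. Proofs of Theorems

The linear terms of $f_\lambda$ contribute a constant to the cost. Whenever we assume $\beta>1$, we therefore compute costs with the homogeneous function

$$g_\lambda(\mathbf x)=|\mathbf x|^\beta-\lambda\sum_jx_j^\beta$$

in place of $f_\lambda$. For two classes, $g_2=g$.

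Suppose that $i\in\mathsf T$, $\mathbf c_i=\rho\mathbf z$ and $\mathbf c_{i+1}=\rho'\mathbf z$, where $\rho,\rho'>0$. Let $\mathbf x,\mathbf x'$ be the count vectors of the blocks to the left and right of $i$, and put

$$F(\mu)=f_\lambda(\mathbf x+\mu\mathbf z)+f_\lambda(\mathbf x'-\mu\mathbf z),\qquad-\rho\le\mu\le\rho'.\tag{3}$$

The endpoints correspond to moving the cut to $i-1$ and to $i+1$. If a block becomes empty, the cut is deleted.

For an interior cut we take $\mathbf z$ to be the unit vector of a class $j$. The second derivative of $f_\lambda$ in this direction is $\beta(|\mathbf x|^{\beta-2}-\lambda x_j^{\beta-2})$. Consequently,

$$\text{for an interior cut and }\beta\le2,\ F\text{ is concave, and strictly so if }\lambda=2.\tag{4}$$

### A.1. Proof of Theorem 2.1

Enlarge $\mathsf T$ to a set $\mathsf Z$ by adding all cuts inside, or at an end of, each run that contains an interior cut of $\mathsf T$. Then $\mathsf Z$ contains at most $2|\mathsf T|$ boundary points. It suffices to show that no minimizer of $C_2$ among the subsets of $\mathsf Z$ has an interior cut.

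Suppose that a minimizer has an interior cut $i$, in a run of class $j$. Both $i-1$ and $i+1$ lie in $\mathsf Z\cup\{0,m\}$, so

$$F(0)\le\min\{F(-\rho),F(\rho')\}.\tag{5}$$

For $\beta\le2$ this contradicts (4).

Let $\beta>2$, and put $\psi(t)=g_2(\mathbf x+t\mathbf z)$ for $t\ge-\rho$. For $t>-\rho$ the proportion $p(t)=(x_j+t)/(|\mathbf x|+t)$ is nondecreasing and lies in $(0,1]$. We have

$$\psi'(t)=\beta(|\mathbf x|+t)^r(1-2p(t)^r),\qquad\psi''(t)=\beta r(|\mathbf x|+t)^s(1-2p(t)^s).$$

Thus, once $\psi'$ is negative, it stays negative. From then on it is strictly decreasing, since $p^s\ge p^r>1/2$.

Making the value $b_i$ a block of its own cannot lower the cost. Hence

$$\psi(0)\le\psi(-\rho)+g_2(\rho\mathbf z)=\psi(-\rho)-\rho^\beta,$$

with equality if it is a block already. So $\psi'$ becomes negative before $0$. It follows that $\psi'(t)>\psi'(0)$ for $-\rho<t<0$, and $\psi'(t)<\psi'(0)$ for $t>0$. Integration gives

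$$\psi(t)<\psi(0)+t\psi'(0)\qquad(t\ge-\rho,\ t\ne0).$$

The same argument applies to the right block and the value $b_{i+1}$. Adding the two inequalities gives $F(\mu)<F(0)+\mu F'(0)$ for $\mu\ne0$. At one of the endpoints $\mu F'(0)\le0$, which contradicts (5). □

### A.2. Proof of Theorem 2.2

Let $\beta\le2$. A minimizer under the budget satisfies (5) at each interior cut. For $\lambda=2$ this is impossible by (4), whatever the number of classes.

For $\lambda=1$, choose a minimizer for which the sum of the cuts is least. At an interior cut, concavity and (5) force $F$ to be constant. Moving the cut to the left then gives a minimizer with a smaller sum, a contradiction.

For the converse, call a table *$\ell$-bad* if no set of boundary points attains its minimum cost under budget $\ell$. A *prefix* is the set of objects with values $b_1,\dots,b_i$, for some $1\le i\le m$.

**Lemma A.1.** *Let $\beta>1$ and $\lambda\in\{1,2\}$. Suppose that a table with $k\ge2$ classes is $1$-bad, and that some class forms a fraction less than $1/\lambda$ of every prefix. Then for every $\ell\ge1$ there is an $\ell$-bad table with $k$ classes. It is consistent if the given table is.*

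**Proof.** Suppose that an $\ell$-bad table satisfies the prefix condition for the class $\mathsf a$. Place the word $\mathsf a^J$ before it, with $J$ large. The only new boundary point is the junction.

The junction together with a set $\mathsf T$ of old cuts costs $(1-\lambda)J^\beta+C_\lambda(\mathsf T)$. So no set of boundary points that contains the junction is optimal for budget $\ell+1$.

If a set of boundary points omits the junction, its first block contains an old prefix with $n$ objects, of which $n'<n/\lambda$ have class $\mathsf a$. Its cost is

$$(J+n)^\beta-\lambda(J+n')^\beta+O(1)=(1-\lambda)J^\beta+\bigl(\beta(n-\lambda n')+o(1)\bigr)J^{\beta-1},$$

so it is not optimal either. The new table is therefore $(\ell+1)$-bad. Any class other than $\mathsf a$ forms less than half of each of its prefixes, so the construction can be repeated. □

Now let $\beta>2$. For (a), take $\mathsf{baab}$. The middle cut costs $2g_1(1,1)>0$, and the empty set costs $2^\beta g_1(1,1)$. Each boundary point costs $g_1(0,1)+g_1(2,1)$. This exceeds $2g_1(1,1)$ because $(1+x)^\beta-x^\beta$ is strictly convex.

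For (b), take $\mathsf b^J\mathsf{aa}\,\mathsf c^J$ and put $\psi(x)=(J+x)^\beta-2x^\beta-2J^\beta$. The middle cut costs $2\psi(1)=(-2+o(1))J^\beta$, and the empty set costs $(2^\beta-4+o(1))J^\beta$. Each boundary point costs $\psi(0)+\psi(2)$, and

$$\psi(0)+\psi(2)-2\psi(1)=(\beta r+o(1))J^s>0$$

for large $J$.

In both examples Lemma A.1 applies with the class $\mathsf a$. □

### A.3. Proof of Theorem 2.3

The range $\beta\le2$ was settled in A.2, so let $\beta>2$. We first deform any potential counterexample into the one-parameter family (2). We then determine the signs of $\Delta$, $K$ and $E$ on this family, and finally construct the counterexamples.

We repeatedly use the following elementary *crossing principle*. If a differentiable function on an interval has positive derivative at each of its zeros, then it has at most one zero, and it is negative before that zero and positive after it. The reversed statement holds for negative derivatives.

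#### A.3.1. Reduction to one parameter

For $x,u\ge0$ put

$$\alpha(x,u)=(x+u)^r-2x^r,\qquad\chi(x,u)=(x+u)^s-2x^s.$$

Then $g_x=\beta\alpha(x,u)$, $g_u=\beta\alpha(u,x)$, $\alpha_x=r\chi$ and $\alpha_u=r(x+u)^s$. The inequality $\alpha>0$ is equivalent to the linear inequality $x<2^{-1/r}(x+u)$. Hence each of the sets $\{\alpha>0\}$ and $\{\alpha\le0\}$ is closed under addition.

For a real vector $W=(X,U)$ with $X>0$ and $U\ge0$, define

$$\Phi(t,w)=g(t,w)+g(X-t,U-w)\qquad(0\le t\le X,\ 0\le w\le U).$$

This is the cost of splitting $W$ into $P=(t,w)$ and $Q=W-P$. Note that

$$\Phi(P)=\Phi(W-P),\qquad\Phi(0,0)=g(W),\qquad\Phi(W/2)=2^{-r}g(W).$$

**Lemma A.2.** *Let $2<\beta<3$ and $\alpha(W)>0$. For each $t\in[0,X]$ there is a unique $w(t)$ with $\Phi_t(t,w(t))=0$. The function $w$ is continuous, takes values in $(0,U)$, and satisfies $w(X/2)=U/2$. Put*

$$\Psi(t)=\Phi(t,w(t)),\qquad q(t)=\chi(t,w(t))+\chi(X-t,U-w(t)).$$

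*On $(0,X/2)$, both $\Psi'$ and $-w'$ have the sign of $q$, and $q'<0$ at every zero of $q$.*

**Proof.** The function $\Phi_t/\beta=\alpha(P)-\alpha(Q)$ is strictly increasing in $w$. Since $\alpha(x,U)>0\ge\alpha(x,0)$ for $0\le x\le X$, it is negative at $w=0$ and positive at $w=U$. This gives existence, uniqueness and continuity, and $w(X/2)=U/2$ follows by symmetry. On $(0,X)$ the implicit function theorem gives

$$w'=-\frac{q}{|P|^s+|Q|^s}.$$

The common value $c=\alpha(P)=\alpha(Q)$ is positive, because otherwise $\alpha(W)\le0$.

Parametrize the level curve $\alpha(x,u)=c$ by $x>0$. On it, $N=x+u=(c+2x^r)^{1/r}$. With $p=x/N\in(0,1)$ we have $N'=2p^s$. Since $\alpha(u,x)=c+2x^r-2u^r$ on the curve,

$$\frac{d}{dx}\alpha(u,x)=2rN^s\bigl(p^s-(1-p)^s(2p^s-1)\bigr)>0.$$

Here we used $2p^s-1<p^s$ and $0<(1-p)^s<1$. For the function $\tau(x,u)=N^{s-1}-2x^{s-1}$ we obtain

$$\frac{d\tau}{dx}=2(1-s)x^{s-2}(1-p^2)>0.$$

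If $0<t<X/2$, then $P$ precedes $Q$ on this curve. The first inequality gives $\Phi_w<0$, so $\Psi'=\Phi_ww'$ has the sign of $q$. At a zero of $q$ we have $w'=0$, and the second inequality gives $q'=s(\tau(P)-\tau(Q))<0$. □

Equation (2) says that $\alpha(y,v)=\alpha(0,1)=1$. Thus Lemma A.2 applies to $W=(y,v+1)$, and for this vector

$$w(0)=1,\qquad q(0)=K,\qquad g(W)-\Psi(0)=\Delta,\qquad\Psi(0)-\Phi(W/2)=E.\tag{6}$$

**Lemma A.3.** *Let $2<\beta\le5/2$, and let $W=(X,U)$ be arbitrary. Suppose that $t\in(0,X)$ is a local minimizer of $\Phi(\cdot,w)$ and that $\Phi(t,w)\le g(W)$. Then there is $M>1$ with $K(\beta,M)\ge0$ and $\Delta(\beta,M)>0$. If also $\Phi(t,w)\le\Phi(W/2)$, then $E(\beta,M)<0$ for the same $M$.*

**Proof.** By symmetry we may assume that $t\le X/2$. The conditions for a local minimum are $\alpha(P)=\alpha(Q)$ and $\chi(P)+\chi(Q)\ge0$. For a nonzero vector, $\alpha\le0$ implies $\chi<0$. Hence $\alpha(P)=\alpha(Q)>0$. It follows that $\alpha(W)>0$, $w=w(t)$ and $q(t)\ge0$.

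Suppose that $t=X/2$. Then $P=Q=W/2$, and $p=X/(X+U)$ satisfies $p^s\le1/2$. Since $s\le1/2$, we get $p\le1/4$, and so

$$p^\beta+(1-p)^\beta\ge(1/4)^{5/2}+(3/4)^{5/2}=\frac{1+9\sqrt3}{32}>\frac12.$$

Thus $g(W)<0$ and $\Phi(P)=2^{-r}g(W)>g(W)$, contrary to the hypothesis.

So $t<X/2$. By Lemma A.2 and the crossing principle, $q>0$ on $(0,t)$. Therefore $q(0)\ge0$ and $\Psi(0)<\Phi(t,w)$.

All the functions are homogeneous, so we may rescale to make $w(0)=1$. Then $\alpha(X,U-1)=1$, which means that $W=(y,v+1)$ for $M=X+U-1>1$. The conclusions follow from (6). □

#### A.3.2. The two constants

For $M>1$, $0<v<M$ and $r>0$, regarded as independent variables, put

$$D(r,M,v)=\int_0^1\bigl((M+t)^r+t^r-2(v+t)^r\bigr)\,dt.$$

When $v$ is given by (2), integration shows that $\Delta=\beta D$.

**Lemma A.4.** *At every zero of $D$ we have $D_r>0$. For $\beta>2$, the function $\Delta(\beta,\cdot)$ is strictly increasing and has a unique zero $M_\Delta(\beta)$. This zero is continuous and strictly decreasing in $\beta$, and it exceeds $3/2$ for $\beta\le5/2$.*

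**Proof.** Write $D=\int z^r\sigma(z)\,dz$, where

$$\sigma=\mathbf 1_{[0,1]}+\mathbf 1_{[M,M+1]}-2\cdot\mathbf 1_{[v,v+1]}.$$

The function $\sigma$ has integral zero, is negative on $[v,v+1]$, and is nonnegative elsewhere. Now $z^r\ln z$ is a strictly convex function of $z^r$. Hence there are constants $c_0,c_1$ such that $z^r\ln z-c_0-c_1z^r$ is negative on $(v,v+1)$ and positive outside $[v,v+1]$. Integration against $\sigma$ gives $D_r>c_1D$, which proves the first claim.

By (2), $y_M=(M/y)^s/2>1/2$, so $v_M<1/2$. Therefore

$$\Delta_M=\beta r\int_0^1\bigl((M+t)^s-2v_M(v+t)^s\bigr)\,dt>0.$$

As $M\to1$, we have $\Delta\to2-2^\beta<0$. As $M\to\infty$, we have $v/M\to1-2^{-1/r}<1/2$, so the integrand of $D$ is eventually positive by convexity. This gives the unique zero.

For fixed $M$, the number $y=M\bigl((1-M^{-r})/2\bigr)^{1/r}$ increases with $r$, so $v$ decreases. Since $D_v<0$, the first claim gives $\Delta_\beta>0$ at the zeros of $\Delta$. The implicit function theorem yields $M_\Delta'<0$. The bound $M_\Delta>3/2$ now follows from the last row of Table 2. □

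**Lemma A.5.** *The constant $\beta_1$ is well defined and lies in $(2.13,2.14)$. If $2<\beta\le\beta_1$, no $M$ satisfies $K\ge0$ and $\Delta>0$. If $\beta_1<\beta\le5/2$, some $M$ satisfies $K>0$ and $\Delta>0$.*

**Proof.** We have $K_M=sM^s(1/M-1/y)<0$, and $K$ decreases from $2$ to $-\infty$ on $(1,\infty)$. So it has a unique zero $M_K(\beta)$, which is smooth in $\beta$. One checks that $M_K(3)=3$.

We work along the curve $M=M_K(\beta)$ for $2<\beta\le3$, and primes denote derivatives along it. Put $L=\ln M=2h$. The equations $2y^r=M^r-1$ and $2y^s=M^s+1$ give

$$v=\frac{M+1}{M^s+1},\qquad G(s,h):=\ln\sinh(rh)-\Bigl(1+\frac1s\Bigr)\ln\cosh(sh)=0.$$

With $\omega=\coth(rh)-\tanh(sh)>0$, and recalling that $r=s+1$, we find

$$G_h=r\omega,\qquad G_s=h\omega+\frac{\ln\cosh(sh)-sh\tanh(sh)}{s^2}<h\omega.$$

Hence $L'>-L/r$, and so $(sL)'>L/r>\max\{0,-L'\}$.

Put $\varepsilon=1/(1+M)$ and $\nu=1/(1+M^s)=\varepsilon v$. Then $\varepsilon\le\nu<1/2$, and

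$$\varepsilon'=-\varepsilon(1-\varepsilon)L',\qquad\nu'=-\nu(1-\nu)(sL)'.$$

It follows that $\nu'<0$ and $\varepsilon'<-\nu'$. In particular $\nu\ge1/4$, which is its value at $\beta=3$.

The sign of $\Delta$ is the sign of

$$I(r,\varepsilon,\nu)=\varepsilon^rD=\int_0^1\bigl((1-\varepsilon t)^r+(\varepsilon t)^r-2(\nu+\varepsilon t)^r\bigr)\,dt.$$

Since $\varepsilon<1/2$, we have $I_\varepsilon<0$. For $s\le1/2$ we also have

$$I_\varepsilon-I_\nu=r\int_0^1\bigl(t(\varepsilon t)^s-t(1-\varepsilon t)^s+2(1-t)(\nu+\varepsilon t)^s\bigr)\,dt>r\Bigl(\nu^s-\frac12\Bigr)\ge0.$$

At a zero of $I$, Lemma A.4 gives $I_r>0$, and therefore

$$I'=I_r+I_\varepsilon\varepsilon'+I_\nu\nu'>I_r-\nu'(I_\varepsilon-I_\nu)>0.$$

By the crossing principle, $\Delta(\beta,M_K(\beta))$ has at most one zero in $(2,5/2]$, where it passes from negative to positive.

The first two rows of Table 2 show that $M_K<5.1<M_\Delta$ at $\beta=2.13$, and that $M_\Delta<5<M_K$ at $\beta=2.14$. So the zero $\beta_1$ exists and lies between these values. For $\beta\in(2,5/2]$ we have $M_\Delta<M_K$ exactly when $\beta>\beta_1$, which proves the lemma. □

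**Lemma A.6.** *Let $17/8\le\beta\le5/2$ and $M\ge3/2$. If $M\ge2$, then $E>0$. At every zero of $E$ in this region,*

$$y<1<v,\qquad E_M>0,\qquad E_\beta<0.$$

**Proof.** Put $a=1/(M-1)$, $\theta=ay$ and $\delta=1-\theta$, so that $av=a+\delta$. For a function $h$ on $[0,1]$ write

$$\langle h\rangle=\int_0^1 4\min(t,1-t)\,h(t)\,dt.$$

The weight is the density of the average of two independent uniform variables. Hence $\langle h\rangle\le\int_0^1h$ for convex $h$, and the reverse holds for concave $h$. Define

$$V=\langle(a+t)^s\rangle,\qquad Y=\langle(a+\delta t)^s\rangle,$$

$$Z=\int_0^1(a+t)^s\,dt=\frac{2\theta^r}{r},\qquad\gamma=r\langle t^s\rangle=\frac{4(1-2^{-r})}{\beta}.$$

For $h(t)=g(\theta t,a+\delta t)$ we have $a^\beta E=h(0)+h(1)-2h(1/2)=\langle h''\rangle/4$. Computing $h''$ gives $a^\beta E=\beta rE_0/4$, where

$$E_0=V-\theta\gamma Z-2\delta^2Y.$$

We first record the bounds

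$$1<\gamma<1.04,\qquad Z\le V<\gamma Z.\tag{7}$$

The two lower bounds follow from concavity. The tangent inequality $e^{-z}\ge(2-z)/e$, at $z=r\ln2$, gives $4(1-2^{-r})<1.057+1.02r<1.04\beta$. Finally, $t^s-(a+t)^s$ is concave and $Z>1/r$, so $V\le Z+(\gamma-1)/r<\gamma Z$.

*Location of the zeros.* We have $\theta>2^{-1/r}\ge2^{-8/9}>0.54$. If $\theta\le0.95$, then $\delta\in[0.05,0.46]$ and $Y\le V$, so

$$E_0\ge V\bigl(1-1.04(1-\delta)-2\delta^2\bigr)>0.$$

Indeed, the last factor is concave in $\delta$ and positive at both endpoints.

The number $\theta$ increases with $a$ and with $\beta$. Hence $M\ge2$ implies $\theta\le(\sqrt2-1/2)^{2/3}<0.95$, and so $E>0$. If $\theta\ge1$, then $E_0<0$ by (7). Thus every zero satisfies

$$a>1,\qquad0<\delta<0.05.$$

In particular, $y=\theta/a<1<1+\delta/a=v$. The remaining computations take place at such a zero.

*The derivative in $M$.* Fix $\beta$ and differentiate with respect to $a$. Convexity of $(a+t)^{s-1}$ gives $V_a\le Z_a$. Also $\theta_a=\theta Z_a/(rZ)<1$, because $0<Z_a/Z\le s/a<1$. Hence

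$$Y_a=s\langle(a+\delta t)^{s-1}(1-\theta_at)\rangle\ge0.$$

Using $Y\le V<\gamma Z$, we obtain

$$\partial_aE_0\le Z_a\left(1-\frac{\gamma\theta(\beta-4\delta)}{r}\right)<Z_a\left(1-\frac{0.95(r+0.8)}{r}\right)<0.$$

Since $a$ decreases with $M$, this gives $E_M>0$.

*The derivative in $\beta$.* Fix $M$, and put $L=\ln M>0.4$ and $\Lambda=\partial_\beta\ln\theta$. Since $y<1$, we have $M^r<3$. Therefore

$$\Lambda=\frac1r\left(\frac{M^rL}{M^r-1}-\ln y\right)>\frac{3L}{2r}\ge L.$$

Write $E_0/V=1-G_1-G_2$, where $G_1=\theta\gamma Z/V$ and $G_2=2\delta^2Y/V$. At the zero, $G_2\le2\delta^2<0.005$, and so $G_1>0.995$.

The function $\ln(a+t)$ is concave and increases from $\ln a$ to $\ln a+L$. Together with Chebyshev's integral inequality, this gives

$$\partial_\beta\ln V\le\ln a+L,\qquad\partial_\beta\ln Z\ge\int_0^1\ln(a+t)\,dt\ge\ln a+\frac L2.$$

Moreover,

$$\partial_\beta\ln\gamma=\frac{\ln2}{2^r-1}-\frac1\beta\ge\frac{\ln2}{2\sqrt2-1}-\frac8{17}>-0.1>-\frac L4.$$

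Hence $\partial_\beta\ln G_1>\Lambda-3L/4>\Lambda/4$, and $\partial_\beta G_1>0.24\Lambda$.

Next, $\partial_\beta\delta=-\theta\Lambda$. Since $a+\delta t\ge a>1$,

$$\partial_\beta Y=\left\langle(a+\delta t)^s\left(\ln(a+\delta t)-\frac{s\theta\Lambda t}{a+\delta t}\right)\right\rangle\ge Y(\ln a-\Lambda).$$

It follows that $\partial_\beta\ln G_2\ge-(2/\delta+2)\Lambda$, and so

$$\partial_\beta G_2\ge-4\delta(1+\delta)\Lambda\ge-0.21\Lambda.$$

Thus $\partial_\beta(G_1+G_2)>0$, which gives $E_\beta<0$. □

**Lemma A.7.** *The constant $\beta_2$ is well defined and lies in $(2.46,2.47)$. If $17/8\le\beta\le\beta_2$, no $M$ satisfies $\Delta>0$ and $E<0$. If $\beta_2<\beta\le5/2$, some $M$ satisfies $\Delta>0$, $E<0$ and $y<1<v$.*

**Proof.** Apply the crossing principle in each variable, in the region of Lemma A.6. If $E\le0$ at a point, then increasing $\beta$ or decreasing $M$ within the region makes $E$ strictly negative. By Lemma A.4, the continuous function $E(\beta,M_\Delta(\beta))$ is therefore strictly negative after any point at which it is nonpositive.

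By Table 2, at $\beta=2.46$ we have $M_\Delta>1.78$ and $E(\beta,1.78)>0$, so the function is positive there. At $\beta=2.47$ both inequalities are reversed, so it is negative. Hence it has exactly one zero $\beta_2$, which lies between these values.

For $\beta\le\beta_2$ we have $E(\beta,M_\Delta)\ge0$, and so $E>0$ for all $M>M_\Delta$. For $\beta>\beta_2$ we have $E(\beta,M_\Delta)<0$, so $E(\beta,\cdot)$ has a zero in $(M_\Delta,2)$. By Lemma A.6, any $M$ slightly below this zero has the required properties. □

#### A.3.3. Sufficiency

Suppose that a minimizer under budget $\ell$ has an interior cut. Let $\mathbf x,\mathbf x'$ be the count vectors of its two blocks, and put $W=\mathbf x+\mathbf x'$. Deleting the cut cannot lower the cost, so $\Phi(\mathbf x)\le g(W)$.

(a) Let $2<\beta\le\beta_1$, and number the classes so that the run has the first class. By (5), the function $F$ attains its minimum in the interior of its domain. This gives a point that satisfies the hypothesis of Lemma A.3. So some $M$ has $K\ge0$ and $\Delta>0$, contrary to Lemma A.5.

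(b) Let the table be consistent. By (a) we may assume that $17/8\le\beta\le\beta_2$. Join the successive partial sums of the vectors $\mathbf c_i$ in the two blocks. This gives a staircase from $(0,0)$ to $W$ made of horizontal and vertical pieces.

Each corner represents another position for the cut, and the two ends represent its deletion. So $\Phi\ge\Phi(\mathbf x)$ at all corners and ends. Since $\mathbf x$ is interior to a straight piece, the minimum of $\Phi$ over the whole staircase is attained at a point $P$ interior to a straight piece. After exchanging the classes if necessary, this piece is horizontal.

The staircase meets the line $t+w=|W|/2$. On this line, convexity gives

$$\Phi(t,w)=2(|W|/2)^\beta-2\bigl(t^\beta+(X-t)^\beta+w^\beta+(U-w)^\beta\bigr)\le\Phi(W/2).$$

Hence $\Phi(P)\le\min\{g(W),\Phi(W/2)\}$. Lemma A.3 gives an $M$ with $\Delta>0$ and $E<0$, contrary to Lemma A.7.

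#### A.3.4. Necessity

By Lemma A.1, it suffices to construct $1$-bad tables in which the first class $\mathsf a$ forms less than half of every prefix. We may use real counts. Each construction needs only finitely many strict inequalities, which persist when the positive counts are replaced by nearby rationals. By homogeneity they also persist when the denominators are cleared.

*Arbitrary tables, $\beta_1<\beta\le5/2$.* By Lemma A.5, choose $M$ with $K>0$ and $\Delta>0$, and let $W=(y,v+1)$. By (6), for small $t>0$ we have $q(t)>0$ and $\Psi(t)<g(W)$. With $w=w(t)$, the point $t$ is then a strict local minimizer of $\Phi(\cdot,w)$. For small $\eta>0$, take four values with count vectors

$$(t-\eta,\,w),\qquad(\eta,0),\qquad(\eta,0),\qquad(y-t-\eta,\;v+1-w).$$

The middle cut is interior, and it is strictly better than the other two cuts and the empty set.

For the prefix condition, note that $t+\eta<w$ when $t$ and $\eta$ are small. Also $K>0$ gives $y^s<(1+M^s)/2\le((1+M)/2)^s$, that is, $y<v+1$.

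*Consistent tables, $\beta_2<\beta\le5/2$.* Choose $M$ as in Lemma A.7, and let $W=(X,U)=(y,v+1)$. Since $y<1<v$, we have $q(0)=K>0$ and $w(0)=1<w(X/2)$. By Lemma A.2, $q$ changes sign at a unique $t_0\in(0,X/2)$. Then $w(t_0)<1$, and on $[t_0,X/2]$ the function $w$ increases while $\Psi$ decreases.

By (6) and continuity, there is $w_1$ such that

$$\max\{w(t_0),y\}<w_1<1,\qquad\Phi(0,w_1)<\min\{g(W),\Phi(W/2)\}.$$

Let $t_1\in(t_0,X/2)$ satisfy $w(t_1)=w_1$. On the graph of $w$ over $[t_1,X/2]$ we have $\Phi\ge\Phi(W/2)>\Phi(0,w_1)$.

Form a staircase that goes from $(0,0)$ to $(0,w_1)$, then to $(t_1,w_1)$, and then follows this increasing graph to $W/2$ in small horizontal and vertical steps. Complete it by the reflection $P\mapsto W-P$. If the steps are small enough, uniform continuity gives $\Phi\ge\Phi(0,w_1)$ at every corner. The same bound holds at both ends.

Since $w_1<w(0)$, we have $\Phi_t(0,w_1)<0$. Thus $\Phi(\eta,w_1)<\Phi(0,w_1)$ for some $\eta\in(0,t_1)$. Take the straight pieces as pure values, dividing the first horizontal piece at $(\eta,w_1)$. The boundary points are the corners, so this consistent table is $1$-bad. The prefix condition holds because $y<w_1$.

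*Consistent tables, $\beta\ge5/2$.* Take the word $\mathsf b^{4J}\mathsf a^{3J}\mathsf b^{4J}$, which satisfies the prefix condition. After dividing the counts by $4J$, we have $W=(3/4,2)$, and both boundary points cost $\Phi(0,1)$. Now

$$g(W)-\Phi(0,1)=\beta D(r,7/4,1)=(11/4)^\beta-(7/4)^\beta-2^{\beta+1}+3.$$

This exceeds $0.17$ at $\beta=5/2$. By Lemma A.4 and the crossing principle, it stays positive for larger $\beta$. Furthermore,

$$\Phi_t(0,1)=\beta(7/4)^r\bigl((4/7)^r+2(3/7)^r-1\bigr)<0.$$

Indeed, the last factor decreases with $r$, and it is negative at $r=3/2$ because $8+6\sqrt3<7\sqrt7$. For large $J$, the cut after the first $\mathsf a$ is therefore better than both boundary points and the empty set. This example serves for both (a) and (b), and the proof of Theorem 2.3 is complete. □

### A.4. Proof of Theorem 2.4

Both conditions can be written as $\beta\le1+\log_k\lambda$. Assume this inequality, which implies $\beta\le2$.

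A cut that is not a segment border has a function $F$ as in (3). Consider a vector $\mathbf x$ that is positive on the support of $\mathbf z$, and put $p_j=x_j/|\mathbf x|$. With all sums taken over this support, the second derivative of $f_\lambda$ in the direction $\mathbf z$ is

$$\beta|\mathbf x|^{\beta-2}\left(\Bigl(\sum_jz_j\Bigr)^2-\lambda\sum_jp_j^{\beta-2}z_j^2\right).$$

This is nonpositive, because the Cauchy–Schwarz and Jensen inequalities give

$$\Bigl(\sum_jz_j\Bigr)^2\le\Bigl(\sum_jp_j^{2-\beta}\Bigr)\Bigl(\sum_jp_j^{\beta-2}z_j^2\Bigr),\qquad\sum_jp_j^{2-\beta}\le\max\{1,k^{\beta-1}\}\le\lambda.$$

Hence $F$ is concave. As in A.2, a minimizer with the least sum of cuts consists of segment borders.

Conversely, let $\beta>1+\log_k\lambda$. Take a table with two values, each with count vector $\mathbf 1=(1,\dots,1)$. It has no segment border, and $g_\lambda(\mathbf 1)=k^\beta-\lambda k>0$. Its only cut costs $2g_\lambda(\mathbf 1)$, which is less than the cost $2^\beta g_\lambda(\mathbf 1)$ of the empty set. □
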